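# Critical Exponents for Clustering in Homogenized Transformers, Uniformly in the Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tokens on the sphere driven by the common noise of randomly resampled attention and MLP layers. For a fixed number of tokens, the sign of an explicit Lyapunov exponent $\lambda$ is known to decide whether a small cluster is stable. We determine the largest expected squared distance between two tokens up to constant factors, for every input and all large depths $t$, both near this threshold and above it. The constants do not depend on the number $N$ of tokens. The one additional assumption, which is necessary, is that the MLP kernel is not odd. For spread-out inputs, the mean squared distance has order $\lambda$ above the threshold, $t^{-1/2}$ in the window $|\lambda|\le t^{-1/2}$, and $\lambda^{-2}t^{-3/2}e^{-\lambda^2t/(2\sigma^2)}$ just below it, with $\sigma$ explicit. For every $\lambda<0$, all tokens collapse from any input within depth $O(\log N)$. We also identify the limit law of the log-distance near the threshold.

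## 1 Introduction

Tokens passing through a deep transformer form an interacting particle system in which depth acts as time (Geshkovski et al., 2025). At random initialization, attention and MLP layers each become a noise shared by all tokens (Koubbi et al., 2026; Agazzi et al., 2026). For the model with both noises, Anonymous (2027, Theorem 1) proves a dichotomy governed by an explicit exponent $\lambda$; see also Scardala et al. (2027). If $\lambda>0$, distinct tokens almost surely fail to converge to each other. If $\lambda<0$, a sufficiently small cluster collapses with high probability, where the permitted size may depend on $N$.

This dichotomy does not say how much separation survives at a given depth, or whether the threshold remains relevant for long contexts. The second question is delicate because attention supplies its full contraction only to tokens that are already clustered. Near the threshold the MLP alone may be expanding, so a spread-out context weakens the mechanism that would collapse it. This feedback could conceivably produce a discontinuous transition as $N\to\infty$. We show that it does not: the transition is continuous, and its exponents hold uniformly in $N$.

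### 1.1 Contributions

Let $d$ be the embedding dimension, $\kappa$ the MLP kernel and $\sigma_V$ the scale of the value matrices. Our estimates involve two numbers,

$$\lambda:=\tfrac12\big[(d-3)\kappa'(1)-(d-1)\kappa(1)\big]-\frac{\sigma_V^2(d-1)}{2d},\qquad \sigma^2:=\kappa(1)+\kappa'(1)+\frac{\sigma_V^2}{d}.\tag{1}$$

The first is the exponent $\lambda_{\rm MLP}+\lambda_{\rm ATT}$ of Anonymous (2027). For kernels that are not odd, we prove the following, with constants independent of $N$.

- We give matching upper and lower bounds on the expected separation, from every initial configuration (Theorem 1). They determine the critical exponents on both sides of the threshold and the width of the critical window (Corollary 3).
- Whenever $\lambda<0$, collapse is global and exponentially fast, and all $N$ tokens merge within depth $O(\log N)$ (Corollary 4). Neither the attention amplitude nor the logits need be small.
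- Near the threshold, we compare the log-distance of two tokens with a reflected Brownian motion (Theorem 6) and obtain its limit laws (Corollary 7).

For odd kernels global collapse can fail. In that case we show that, when attention is present, the radius in the local theorem can be chosen independently of $N$ (Proposition 5).

### 1.2 Related work

Besides the local dichotomy, Anonymous (2027, Theorem 4) proves global exponential collapse uniformly in $N$. Its hypothesis restricts the logits and forces $\lambda<-\sigma^2$, so it does not reach the threshold. Agazzi et al. (2026) use a similar second-moment condition, with deterministic attention. Koubbi et al. (2026) study collapse without an MLP in several asymptotic regimes, and Fedorov et al. (2026) find a transition to antipodal configurations under random value matrices.

Without attention the model is an isotropic flow, and the distance of two tokens is an autonomous one-dimensional diffusion. Raimond (1999) classifies its long-time behavior, and Cranston et al. (2016) deduce weak synchronization for nonpositive top exponent. Engel & Shalova (2026) and Shalova (2026) treat linear and affine fields. With attention, the distance of a pair depends on all other tokens, and this reduction is unavailable.

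The picture of a log-distance moving as a reflected random walk comes from the physics of on–off intermittency (Pikovsky, 1992; Aumaître et al., 2007). Rigorous analyses near an invariant diagonal or fixed point, in a fixed dimension, include Baxendale & Stroock (1988) and Baxendale (1994). The latter contains a linear scaling of stationary measures in the exponent. Critical scaling in other random networks is studied by Tamai et al. (2023). Our proof uses two known ideas: contraction of a small power of the projective distance (Le Page, 1982), and concave changes of distance (see Eberle, 2016). Our contribution is a scalar observable of the whole interacting configuration that can be compared with Brownian motion without loss in $N$ or in $\lambda$.

## 2 Setup and notation

Let $d\ge3$, $N\ge2$ and $X=(X^1,\dots,X^N)\in(\mathbb S^{d-1})^N$. For $\theta=(V,H)$, set

$$\mathrm{Attn}_\theta[X](x):=Vm(x),\qquad m(x):=\sum_kw_k(x)X^k,\qquad w_k(x):=\frac{e^{\langle Hx,X^k\rangle}}{\sum_le^{\langle Hx,X^l\rangle}}.$$

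Under the law $\rho_*$, the entries of $V$ and $H$ are independent centered Gaussians with variances $\sigma_V^2/d$ and $\sigma_H^2/d$.

The MLP enters through a kernel $\kappa(r)=\sum_{n\ge0}k_nr^n$ with $k_n\ge0$. Every Lipschitz activation with Gaussian weights and biases gives a kernel of this form (Anonymous, 2027, Lemma 10). As in that work, we assume $\kappa\in C^2([-1,1])$ and $\kappa(1)>0$.

Let $B$ be the centered Gaussian field with $\mathbb E[B_t(x)B_s(x')^\top]=(t\wedge s)\kappa(\langle x,x'\rangle)I_d$. Let $W$ be an independent cylindrical Wiener process on $L^2(\rho_*)$, and put $P_x:=I-xx^\top$. The tokens solve the Itô system

$$\begin{aligned}dX^i_t={}&P_{X^i_t}\int\mathrm{Attn}_\theta[X_t](X^i_t)\,W(d\theta,dt)+P_{X^i_t}\,dB_t(X^i_t)\\&-\tfrac12X^i_t\Big[\int\|P_{X^i_t}\mathrm{Attn}_\theta[X_t](X^i_t)\|^2\rho_*(d\theta)+(d-1)\kappa(1)\Big]dt.\end{aligned}\tag{2}$$

The pairwise, mean and largest deficits are

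$$u_{ij}:=\tfrac12\|X^i-X^j\|^2,\qquad D:=N^{-2}\sum_{i,j}u_{ij},\qquad M:=\max_{i,j}u_{ij}.$$

The input $X_0$ is deterministic, with $M(X_0)>0$. We record its scales by

$$y_{ij}:=\log\frac{2}{\|X^i_0-X^j_0\|}\in[0,\infty],\qquad y_0:=\min_{i,j}y_{ij}.$$

Let $\bar\kappa$ be the mean of $\kappa(\langle x,x'\rangle)$ over independent uniform points of the sphere. Since $k_n\ge0$, we have $\bar\kappa>0$ exactly when $\kappa$ is not odd. Fix $\Lambda\ge1$, and call a model *admissible* if

$$\kappa(1),\ \kappa'(1),\ \kappa''(1),\ \sigma_V,\ \sigma_H\le\Lambda,\qquad\bar\kappa\ge1/\Lambda.\tag{3}$$

Every model whose kernel is not odd is admissible for some $\Lambda$. Unless stated otherwise, the positive constants $c,C,\lambda_0,\alpha_0$ depend **only on $d$ and $\Lambda$**, as do those implicit in $O(\cdot)$ and $\asymp$. The values of $c$ and $C$ may change between occurrences.

## 3 Main results

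We begin with a heuristic that identifies the answer. Along a synchronized trajectory, an infinitesimal separation is multiplied by $e^{\lambda t+\sigma\beta_t}$, where $\beta$ is a standard Brownian motion (Anonymous, 2027, Proposition 27). Call $\lambda_t:=\lambda+\sigma\beta_t/t$ the finite-depth exponent.

Actual distances cannot exceed $2$. Hence $\log(2/\|X^i_t-X^j_t\|)$ should resemble a Brownian motion with drift $-\lambda$ reflected at zero, and the expected deficit should be comparable to its density at zero. From the starting point $y$, that density is $2\sigma^{-2}\mathcal K(t,y)$, where

$$\mathcal K(t,y):=\mathbb E\big[\lambda_t\,\mathbf 1_{\{t\lambda_t\ge y\}}\big]=\int_y^\infty\frac{z}{\sigma\sqrt{2\pi t^3}}\,e^{-(z-\lambda t)^2/(2\sigma^2t)}\,dz.\tag{4}$$

Our main theorem confirms this prediction for the interacting system.

**Theorem 1.** *There exist $\lambda_0,c,C>0$ such that the following hold for every admissible model, every $N\ge2$ and every $X_0$.*

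*(i) Suppose $\lambda\ge-\lambda_0$. For all $t\ge C(1+y_0)$,*

$$c\,\mathcal K(t,y_0)\ \le\ \max_{i,j}\mathbb E\,u_{ij}(X_t)\ \le\ C\,\mathcal K(t,y_0).$$

*Moreover, each initially distinct pair satisfies $\mathbb E\,u_{ij}(X_t)\ge c\,\mathcal K(t,y_{ij})$ for $t\ge C(1+y_{ij})$.*

*(ii) Suppose $\lambda\le-\lambda_0$. For all $t\ge0$,*

$$\max_{i,j}\mathbb E\,u_{ij}(X_t)\le Ce^{-c(t+y_0)}.$$

**Remark 2.** Odd kernels must be excluded. For an odd activation without biases and $N=2$, antipodal tokens stay antipodal (Anonymous, 2027, Lemma 23).

The restriction $\lambda\ge-\lambda_0$ in (i) is also needed. Lemma 9 gives $\mathbb Eu_{ij}(X_t)\ge e^{-(d-1)\sigma^2t}u_{ij}(X_0)$. For constant $\kappa$ and $d\ge10$, this decays more slowly than $\mathcal K(t,0)$.

The threshold is crossed in every dimension $d\ge4$. For example, the activation $\cos(\omega z)$ without biases has $\kappa(r)=e^{-\omega^2/d}\cosh(\omega^2r/d)$. For large $\omega$, increasing $\sigma_V$ moves $\lambda$ from positive to negative values.

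**Proof sketch.** We construct a process $\Psi\le0$ that stays within a constant of the logarithm of an $L^p$ radius of the configuration. Near the threshold, its drift is at most $\lambda-c|\Gamma(\Psi)-\sigma^2|$ at every configuration, where $\Gamma(\Psi)$ is its rate of quadratic variation.

Two errors must be removed to obtain this inequality. Averaging over tokens creates a positive Itô term, because separations in different directions feel different noises. We cancel it using the tendency of these directions to align. A spread-out configuration also weakens attention. We cancel this by a concave change of variable, using the constant component of the MLP field, whose effect on the radius does not average out as $N$ grows.

The inequality turns solutions of a one-dimensional heat equation into supermartingales, which gives the upper bound. For the lower bound a single pair suffices, since the weakening of attention then has the favorable sign. Appendices A–E contain the full proof.

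**Corollary 3.** *For an admissible model, suppose $D(X_0)\ge1/\Lambda$. Then, for $t\ge C$,*

$$\mathbb E\,D(X_t)\asymp\begin{cases}\lambda,&\lambda\ge t^{-1/2},\\ t^{-1/2},&|\lambda|\le t^{-1/2},\\ \lambda^{-2}t^{-3/2}e^{-\lambda^2t/(2\sigma^2)},&-\lambda_0\le\lambda\le-t^{-1/2}.\end{cases}$$

Since $D$ is a bounded continuous function of the empirical measure, these bounds pass to every limit in law as $N\to\infty$. The next result controls all tokens simultaneously.

**Corollary 4.** *For an admissible model with $\lambda<0$, every $X_0$, and all $\varepsilon>0$ and $t\ge0$,*

$$\mathbb P\Big(\sup_{s\ge t}M(X_s)>\varepsilon\Big)\le\frac{CN}{\varepsilon\lambda^2}\,e^{-c\lambda^2t}.$$

In particular, $M(X_t)\to0$ almost surely from every input. A local statement survives for odd kernels, and it requires only the mean deficit to be small.

**Proposition 5.** *Let $\sigma_V>0$ and $\lambda<0$, with $\kappa$ possibly odd. There are $c,C>0$, depending on the model but not on $N$, such that $\mathbb P(M(X_t)\to0)\ge1-CD(X_0)^c$.*

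## 4 The critical window as reflected Brownian motion

Theorem 1 concerns averages over initializations. We derive it from a comparison that also describes a typical network. Let $R^y$ be Brownian motion with variance $\sigma^2$ and drift $-\lambda$, started at $y$ and reflected at zero.

**Theorem 6.** *There is $\alpha_0\in(0,1]$ with the following property. For every admissible model with $|\lambda|\le\lambda_0$, every initially distinct pair, every $t\ge0$ and every $\alpha$ with $\max(0,-2\lambda/\sigma^2)<\alpha\le\alpha_0$,*

$$e^{-C\alpha}\,\mathbb E\,e^{-\alpha R_t^{y_{ij}}}\ \le\ \mathbb E\|X^i_t-X^j_t\|^\alpha\ \le\ e^{C\alpha}\,\mathbb E\,e^{-\alpha R^{y_0}_t}.$$

*The lower bound remains valid up to $\alpha=2$.*

The proof is in Appendix D. Both prefactors tend to one as $\alpha\to0$, so the comparison yields exact limits.

**Corollary 7.** *Consider any sequence of admissible models, token numbers, inputs, pairs and depths, along which $t\to\infty$ and $y_{ij}$ stays bounded.*

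*(i) If $\lambda\sqrt t/\sigma\to\nu\in\mathbb R$, then $-(\sigma\sqrt t)^{-1}\log\|X^i_t-X^j_t\|$ converges in law to $\sup_{s\le1}(\beta_s-\nu s)$.*

*(ii) If $\lambda\to0$ and $\lambda\sqrt t\to+\infty$, then $-2\lambda\sigma^{-2}\log\|X^i_t-X^j_t\|$ converges in law to a standard exponential variable.*

At $\lambda=0$, the typical log-distance is therefore of order $-\sqrt t$, while the mean squared distance is of order $t^{-1/2}$. The mean is carried by rare initializations.

## 5 Conclusion

For kernels that are not odd, the clustering transition of homogenized transformers is continuous, uniformly in the context length. The mean deficit grows linearly above the threshold, and the critical window at depth $t$ has width $t^{-1/2}$.

**Limitations and future work.** Our constants depend on $d$, and the upper and lower constants in Theorem 1 differ. For $\lambda<-\lambda_0$ we prove exponential decay without identifying its rate. For odd kernels we obtain only Proposition 5. All results concern the continuous-depth model at initialization, and extending them to a fixed step size would require further work.

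## A The action of the generator on the distances

**Normalization.** Dividing $\kappa$ and $\sigma_V^2$ by $\sigma^2$ replaces $X_t$ by $X_{t/\sigma^2}$ and $\lambda$ by $\lambda/\sigma^2$. Since $\Lambda^{-1}\le\sigma^2\le3\Lambda^2$, this affects only the constants. We therefore assume $\sigma=1$ in all proofs. Put

$$a:=\kappa(1)+\sigma_V^2/d,\qquad b:=\kappa'(1),\qquad\text{so that}\qquad a+b=1,\quad2\lambda=(d-3)b-(d-1)a.$$

The constant $\lambda_0\le1/4$ will be decreased finitely many times.

**A single noise.** Let $h(x):=(\sqrt{k_n}\,x^{\otimes n})_{n\ge0}$, so that $\langle h(x),h(x')\rangle=\kappa(\langle x,x'\rangle)$. Regard $m(x)$ as a square-integrable $\mathbb R^d$-valued function of $H$, and set

$$F(x):=\big(h(x),\ \sigma_Vd^{-1/2}m(x)\big)\in\mathcal H,$$

where $\mathcal H$ is the direct sum of the two Hilbert spaces. The map $F$ depends on the current configuration.

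Let $\mathcal W$ be a cylindrical Wiener process on $\mathbb R^n\otimes\mathcal H$. For $f\in\mathcal H$, define $d\mathcal Wf\in\mathbb R^n$ by $\langle v,d\mathcal Wf\rangle=\langle v\otimes f,d\mathcal W\rangle$. A process $x$ on $\mathbb S^{n-1}$ *has coefficient $f$* if

$$dx=P_x\,d\mathcal Wf-\tfrac{n-1}2\|f\|^2x\,dt.\tag{5}$$

Since $\mathbb E_V[Vpq^\top V^\top]=\sigma_V^2d^{-1}\langle p,q\rangle I_d$, the total field in (2) has covariance $\langle F(x),F(x')\rangle I_d$. Thus (2) has the same generator as the system in which $n=d$ and each $X^k$ has coefficient $F(X^k)$. The coefficients are Lipschitz, so the laws agree, and we work with the latter system.

For a real Itô process $Z$, write $dZ=\mathcal LZ\,dt+\langle\nabla Z,d\mathcal W\rangle$ and $\Gamma(Z):=\|\nabla Z\|^2$. For two points $x,x'$, write

$$\rho:=\langle x,x'\rangle,\qquad r:=\|x-x'\|,\qquad u:=1-\rho=r^2/2,\qquad\ell:=\log(r/2)\le0.$$

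**Lemma 8.** *For every configuration, all distinct $x,x'\in\mathbb S^{d-1}$ and all $v\perp x$:*

*(a) $c\sigma_V^2D\le a-\|F(x)\|^2\le C\sigma_V^2D$.*

*(b) $-Cu\le r^{-2}\|F(x)-F(x')\|^2-b\le C\sigma_V^2D$.*

*(c) $\|\partial_vF(x)\|^2=(b+O(D))\|v\|^2$, and $F(x')-F(x)=\partial_{P_xx'}F(x)+O(r^2)$.*

*(d) There is a unit vector $h_0\in\mathcal H$ such that $\langle F(x),h_0\rangle\ge c$ for all $x$.*

*Proof.* For $x$ in the closed unit ball, $Nw_k(x)\in[e^{-2\|H\|},e^{2\|H\|}]$. Hence

$$1-\|m(x)\|^2=\sum_{k,l}w_kw_lu_{kl}\in\big[e^{-4\|H\|}D,\ e^{4\|H\|}D\big].$$

Each exponential moment of $\|H\|$ is bounded in terms of $d$ and $\Lambda$. Averaging over $H$ proves (a).

The Jacobian of $m$ is $\mathrm{Cov}\cdot H$, where $\mathrm{Cov}$ is the covariance matrix of the tokens under the weights $w_k(x)$. This matrix has trace $1-\|m(x)\|^2$, so the Jacobian has norm at most $\|H\|e^{4\|H\|}D$. The second derivative of $m$ is a third central moment and has norm at most $8\|H\|^2$. Together with $x'-x=P_xx'-ux$, these bounds control the attention parts of (b) and (c).

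For the MLP part, $r^{-2}\|h(x)-h(x')\|^2=(\kappa(1)-\kappa(\rho))/u\in[b-Cu,b]$, and $\|\partial_vh(x)\|^2=b\|v\|^2$. Moreover,

$$\|h(x')-h(x)-\partial_{P_xx'}h(x)\|^2=2(\kappa(1)-\kappa(\rho))+(b-2\kappa'(\rho))\,u(2-u)=O(u^2).$$

This proves (b) and (c).

Finally, the spherical average $\bar h$ of $h$ satisfies $\langle h(x),\bar h\rangle=\|\bar h\|^2=\bar\kappa$. Taking $h_0=(\bar h/\sqrt{\bar\kappa},0)$ proves (d). □

The next lemma is the overlap computation of Anonymous (2027, Lemma 12) for general coefficients.

**Lemma 9.** *Let $x,x'\in\mathbb S^{n-1}$ have coefficients $f,f'$ for the same noise. Put $s:=\|f\|^2+\|f'\|^2$ and $\delta:=\|f-f'\|^2$. Then $\nabla u=-P_xx'\otimes f-P_{x'}x\otimes f'$, and*

$$\mathcal Lu=\tfrac12\big[(n-2+\rho^2)\delta-(n-2-\rho)us\big],\qquad\Gamma(u)=u(2-u)(us+\rho\delta).$$

*Proof.* Itô's formula gives $\nabla u$. Since $\operatorname{Tr}(P_xP_{x'})=n-2+\rho^2$, it also gives

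$$\mathcal L\rho=(n-2+\rho^2)\langle f,f'\rangle-\tfrac{n-1}2\rho s.$$

Now substitute $2\langle f,f'\rangle=s-\delta$, $\|P_xx'\|^2=1-\rho^2$ and $\langle P_xx',P_{x'}x\rangle=-\rho(1-\rho^2)$. □

**Lemma 10.** *Two initially distinct tokens $x,x'$ almost surely never meet. The processes $\mathcal L\ell$ and $\Gamma(\ell)$ are bounded by $C$ in absolute value, and*

$$\mathcal L\ell\le\lambda+C(u+D),\tag{6}$$

$$\mathcal L\ell\ge\lambda+c|\Gamma(\ell)-1|-Cu,\qquad\mathcal L\ell+\Gamma(\ell)\ge\lambda+1-Cu,\tag{7}$$

$$\mathcal L\ell\le-c+C(2-u),\qquad\Gamma(\ell)\le C(2-u),\qquad-\langle\nabla\ell,x\otimes h_0\rangle\ge c(2-u).\tag{8}$$

*Proof.* Before a collision, Lemma 9 and $\ell=\frac12\log(u/2)$ give

$$\mathcal L\ell=\tfrac14\big[(d-3+u)\delta/u-(d-1)s\big],\qquad\Gamma(\ell)=\tfrac14(2-u)(s+\rho\delta/u).\tag{9}$$

Both are bounded by Lemma 8, so $\ell$ cannot reach $-\infty$ in finite time.

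By Lemma 8(a,b), we can write $s=2a-\epsilon_1$ and $\delta/u=2b+\epsilon_2+O(u)$, with $0\le\epsilon_1\le CD$ and $0\le\epsilon_2\le C\epsilon_1$. Hence

$$\mathcal L\ell=\lambda+\tfrac14\big[(d-1)\epsilon_1+(d-3)\epsilon_2\big]+O(u),\qquad\Gamma(\ell)=1+\tfrac12(\epsilon_2-\epsilon_1)+O(u).$$

Since $d\ge3$, these imply (6) and (7).

For (8), rewrite the drift in (9) as

$$\mathcal L\ell=-\tfrac{d-1}8\|F(x)+F(x')\|^2+\tfrac{d-3}8(2-u)\,\delta/u.$$

Lemma 8(d) gives the first bound, and the second follows from (9). For the third, Lemma 9 gives $-\langle\nabla\ell,x\otimes h_0\rangle=\frac12(2-u)\langle F(x'),h_0\rangle$. □

## B Alignment of nearby tokens

Assume $|\lambda|\le\lambda_0$, so that $b=(d-1+2\lambda)/(2d-4)\ge1/2$. Fix a reference token $x=X^i$. We construct one tangent direction with which all small separations from $x$ tend to align.

Let the columns of $U\in\mathbb R^{d\times(d-1)}$ be an orthonormal basis of $x^\perp$, moved by stochastic parallel transport:

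$$dU=-x\,(d\mathcal WF(x))^\top U-\tfrac12\|F(x)\|^2U\,dt.$$

By Itô's formula, the identities $U^\top x=0$ and $U^\top U=I$ are preserved. Thus $\widetilde{\mathcal W}:=\int U^\top d\mathcal W$ is a cylindrical Wiener process on $\mathbb R^{d-1}\otimes\mathcal H$.

Define the bounded linear map $T:\mathbb R^{d-1}\to\mathcal H$ by $Tv:=\partial_{Uv}F(x)$. Let $e\in\mathbb S^{d-2}$ solve (5) with noise $\widetilde{\mathcal W}$ and coefficient $Te$, starting from any fixed unit vector. Set

$$Q:=Ue\otimes Te-x\otimes F(x).$$

The two terms are orthogonal, so Lemma 8 gives

$$\|Q\|^2=1+O(D).\tag{10}$$

**Lemma 11.** *For each token $x'$ initially distinct from $x$, there is an Itô process $A\in[0,2]$ such that*

$$\mathcal LA\le-\tfrac18A+C(r^{1/4}+D),\qquad\|\nabla A\|+\|\nabla\ell-Q\|\le C(A+r^{1/4}),$$

*and $|\mathcal LA|+\|\nabla A\|\le C(2-u)$.*

*Proof.* The first three steps concern times at which $r\le1$.

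*Step 1: the direction of the separation.* Put $\zeta:=U^\top x'$ and $\hat\zeta:=\zeta/\|\zeta\|$, noting that $\|\zeta\|=r\sqrt{1-r^2/4}$. The product rule and $U^\top P_{x'}=U^\top-\zeta x'^\top$ give

$$d\zeta=d\widetilde{\mathcal W}\big(F(x')-\rho F(x)\big)+\zeta\,d\mathcal N,$$

where

$$d\mathcal N=-\langle x',d\mathcal WF(x')\rangle+\Big[\rho\langle F(x),F(x')\rangle-\tfrac12\|F(x)\|^2-\tfrac{d-1}2\|F(x')\|^2\Big]dt.$$

The covariation of the first term of $d\zeta$ with $\mathcal N$ is a scalar multiple of $\zeta\,dt$. Dividing $\zeta$ by the stochastic exponential of $\mathcal N$ therefore gives a process $\zeta^*$ with the same direction and

$$d\zeta^*=\|\zeta^*\|\,d\widetilde{\mathcal W}f'+(\text{scalar})\,\zeta^*dt,\qquad f':=\frac{F(x')-\rho F(x)}{\|\zeta\|}.$$

After normalization, $\hat\zeta$ satisfies (5) with $n=d-1$, noise $\widetilde{\mathcal W}$ and coefficient $f'$. By Lemma 8(c), $f'=T\hat\zeta+O(r)$.

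*Step 2: the angle.* Set

$$\varrho:=\langle\hat\zeta,e\rangle,\qquad S:=1-\varrho^2,\qquad\Omega:=S+r,\qquad\varepsilon:=\sqrt r+D.$$

The process $-e$ solves the same equation as $e$ and gives the same $S$ and $Q$. In estimating coefficients at a given time, we may therefore assume $\varrho\ge0$. Then $v:=1-\varrho\le S$.

Apply Lemma 9 to $e$ and $\hat\zeta$. Lemma 8(c) gives

$$s=2b+O(r+D),\qquad\delta=2bv+O(Dv+r\sqrt v+r^2).$$

Since $r\sqrt v\le\sqrt r\,\Omega$, both $vs$ and $\delta$ equal $2bv+O(\varepsilon\Omega)$. Consequently,

$$\mathcal Lv=b\varrho S+O(\varepsilon\Omega),\qquad\Gamma(v)=2bS^2+O(\varepsilon\Omega^2).$$

Because $S=2v-v^2$, it follows that

$$\mathcal LS=2bS(1-2S)+O(\varepsilon\Omega),\qquad\Gamma(S)=8b(1-S)S^2+O(\varepsilon\Omega^2).$$

Lemma 10 gives $|\mathcal Lr|+\|\nabla r\|\le Cr$. Thus

$$\mathcal L\Omega=2b(1-2S)\Omega+O(r+\varepsilon\Omega),\qquad\Gamma(\Omega)=8b(1-S)\Omega^2+O(r\Omega+\varepsilon\Omega^2).$$

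Using $r\le\Omega\le2$, we obtain $\|\nabla\Omega^{1/4}\|\le C\Omega^{1/4}$ and

$$\mathcal L\Omega^{1/4}=\tfrac14\Omega^{-3/4}\mathcal L\Omega-\tfrac3{32}\Omega^{-7/4}\Gamma(\Omega)=-\tfrac b4(1+S)\Omega^{1/4}+O(r^{1/4}+D).$$

*Step 3: the noise of $\ell$.* Since $P_xx'+P_{x'}x=u(x+x')$, Lemmas 9 and 8(c) give

$$\nabla\ell=\frac{P_xx'}r\otimes\frac{F(x')-F(x)}r-\frac{x+x'}2\otimes F(x')=U\hat\zeta\otimes T\hat\zeta-x\otimes F(x)+O(r).$$

As $\|\hat\zeta-e\|^2=2v\le2S$, we conclude that $\|\nabla\ell-Q\|\le C(\sqrt S+r)\le C\Omega^{1/4}$.

*Step 4: cutoff.* Let $\chi:[0,2]\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,2]$. Set $A:=\chi(r)\Omega^{1/4}$ for $r\le1$, and $A:=0$ otherwise.

For $r\le1/2$, the claims follow from Steps 2 and 3. For $r\ge1/2$, all terms are bounded and $r^{1/4}\ge c$, which gives the first two claims. The last holds because $\mathcal LA$ and $\nabla A$ are bounded and vanish when $r\ge1$. □

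## C The log-radius of the configuration

The following lemma removes a drift error at large distances by using the quadratic variation available there.

**Lemma 12.** *Given $q\in(0,1]$ and $c_0,C_0>0$, there are $K,c_1>0$, depending only on these numbers, such that*

$$\psi(z):=\int_0^z\exp(-Ke^{qv})\,dv$$

*has the following property. Let $Z\le0$ be an Itô process and $G$ a real process. At every time at which*

$$\mathcal LZ\le G+C_0e^{qZ}\qquad\text{and}\qquad\mathcal LZ\le-c_0+C_0\Gamma(Z),$$

*we have $\mathcal L\psi(Z)\le\max(G,-c_1)-c_1e^{qZ}$.*

On $(-\infty,0]$, the function $\psi$ is nonpositive and concave. It satisfies $e^{-K}\le\psi'\le1$, $1-\psi'(z)\le Ke^{qz}$ and $|\psi(z)-z|\le K/q$.

*Proof.* Put $K_1:=\max(1,2C_0/c_0)$ and $\vartheta:=\min(1,K_1e^{qZ})$. Then $\vartheta\ge e^{qZ}$ and $(1-\vartheta)C_0e^{qZ}\le c_0\vartheta/2$. Averaging the hypotheses with weights $1-\vartheta$ and $\vartheta$ gives

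$$\mathcal LZ\le(1-\vartheta)G-\tfrac12c_0\vartheta+C_0\vartheta\,\Gamma(Z).$$

Choose $K:=2C_0K_1/q$. With $\nu:=(1-\vartheta)\psi'(Z)\in[0,1]$, Itô's formula yields

$$\mathcal L\psi(Z)=\psi'(Z)\big[\mathcal LZ-\tfrac12Kqe^{qZ}\Gamma(Z)\big]\le\nu G-\tfrac12c_0e^{-K}e^{qZ}.$$

We have $1-\nu\le(K+K_1)e^{qZ}$. For $c_1:=c_0e^{-K}/(4(K+K_1))$, the right side is therefore at most $\nu G-(1-\nu)c_1-c_1e^{qZ}$, which proves the claim. □

**Proposition 13.** *Fix an initially distinct pair $i,j$, with log-distance $\ell$. If $\lambda_0$ is small enough and $\lambda\le\lambda_0$, there is an Itô process $\Psi\le0$ satisfying*

$$\Gamma(\Psi)\le C,\qquad\ell_t\le\Psi_t+C,\qquad\Psi_0\le-y_0+C,\tag{11}$$

*which can be chosen so that*

*(i) $\mathcal L\Psi\le\lambda-c|\Gamma(\Psi)-1|$, if $|\lambda|\le\lambda_0$;*

*(ii) $\mathcal L\Psi\le-c$, if $\lambda\le-\lambda_0$.*

*In case (i), the constants are unaffected by further decreases of $\lambda_0$. In case (ii), they depend on its final value.*

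*Proof.* Take $x=X^i$ as the reference token. The index $k$ ranges over the tokens initially distinct from $x$, and $r_k,u_k,\ell_k,A_k$ refer to the pair $(x,X^k)$. All other tokens remain equal to $x$.

*Step 1: one pair.* The first and third bounds in (8) give $\mathcal L\ell_k\le-c+C\Gamma(\ell_k)^{1/2}$. By Young's inequality, $\mathcal L\ell_k\le-c+C\Gamma(\ell_k)$ with new constants. By (6), Lemma 12 applies with $q=1/4$ and $G=\lambda+CD$. It gives a function $\psi_1$ with

$$\mathcal L\psi_1(\ell_k)\le\max(\lambda,-c_1)+CD-c\,r_k^{1/4}.\tag{12}$$

Require $\lambda_0\le c_1$. In case (i), set $\xi_k:=\psi_1(\ell_k)+\eta(A_k-2)$ for a small constant $\eta>0$. In case (ii), set $\xi_k:=\psi_1(\ell_k)$. In both cases $\xi_k\le0$, $|\xi_k-\ell_k|\le C$ and $\Gamma(\xi_k)\le C$.

The bounds (8) pass to $\psi_1(\ell_k)$ because $\psi_1$ is concave with $e^{-K}\le\psi_1'\le1$. For small $\eta$, the last bound of Lemma 11 shows that they also pass to $\xi_k$:

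$$\mathcal L\xi_k\le-c+C(2-u_k),\quad\Gamma(\xi_k)\le C(2-u_k),\quad-\langle\nabla\xi_k,x\otimes h_0\rangle\ge c(2-u_k).\tag{13}$$

In case (i), put $E_k:=A_k+r_k^{1/4}\le4$. For small $\eta$, (12) and Lemma 11 give

$$\mathcal L\xi_k\le\lambda+CD-cE_k,\qquad\|\nabla\xi_k-Q\|\le CE_k.\tag{14}$$

The second bound also uses $1-\psi_1'(\ell_k)\le Cr_k^{1/4}$.

*Step 2: all tokens.* For $p\in(0,1]$, define

$$\mu_k:=\frac1{2N}+\frac12\mathbf 1_{\{k=j\}},\qquad\Xi:=\frac1p\log\sum_k\mu_ke^{p\xi_k},\qquad\pi_k:=\mu_ke^{p(\xi_k-\Xi)}.$$

Then $\sum_k\mu_k\le1$, $\sum_k\pi_k=1$ and $\Xi\le0$. Moreover,

$$\xi_j-p^{-1}\log2\le\Xi\le\max_k\xi_k,\qquad D\le\frac1N\sum_kr_k^2\le Ce^{p\Xi}.\tag{15}$$

Here we used that $D$ is the mean squared distance of the tokens to their barycenter. Itô's formula gives

$$\nabla\Xi=\sum_k\pi_k\nabla\xi_k,\qquad\mathcal L\Xi=\sum_k\pi_k\mathcal L\xi_k+\frac p2\sum_k\pi_k\|\nabla\xi_k-\nabla\Xi\|^2.\tag{16}$$

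In particular, $\Gamma(\Xi)\le C$. The last sum is a variance, so it can only increase if $\nabla\Xi$ is replaced by another vector.

Replace it first by zero. By (13),

$$\mathcal L\Xi\le-c+C\sum_k\pi_k(2-u_k),\qquad c\sum_k\pi_k(2-u_k)\le-\langle\nabla\Xi,x\otimes h_0\rangle\le\Gamma(\Xi)^{1/2}.$$

Young's inequality now gives, in both cases,

$$\mathcal L\Xi\le-c+C\Gamma(\Xi).\tag{17}$$

In case (i), replace $\nabla\Xi$ in the variance by $Q$, and put $\bar E:=\sum_k\pi_kE_k$. By (14) and (10),

$$\mathcal L\Xi\le\lambda+CD-(c-Cp)\bar E,\qquad|\Gamma(\Xi)-1|\le C(\bar E+D).$$

Fix $p$ small. With (15), this yields

$$\mathcal L\Xi\le G+Ce^{p\Xi},\qquad G:=\lambda-c_2|\Gamma(\Xi)-1|,\tag{18}$$

for every sufficiently small $c_2>0$. In case (ii), (12) and (16) give $\mathcal L\Xi\le-\lambda_0+Cp+CD$. For small $p$, the inequality in (18) then holds with $G:=-\lambda_0/2$.

*Step 3: removing the remaining error.* Apply Lemma 12 to (17) and (18), with $q=p$. Let $\psi_2$ and $c_3$ be the resulting function and constant, which do not depend on $G$. Set $\Psi:=\psi_2(\Xi)$. Then (11) follows from (15), and (ii) follows from the lemma.

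In case (i), $\Gamma(\Xi)$ is bounded, so we can decrease $c_2$ and $\lambda_0$ until $G\ge-c_3$. The lemma then gives

$$\mathcal L\Psi\le\lambda-c_2|\Gamma(\Xi)-1|-c_3e^{p\Xi}.$$

Finally, $\Gamma(\Psi)=\psi_2'(\Xi)^2\Gamma(\Xi)$ implies $|\Gamma(\Psi)-1|\le|\Gamma(\Xi)-1|+Ce^{p\Xi}$. This proves (i). □

## D Proof of the comparison theorem

Write $g(t,z):=(2\pi t^3)^{-1/2}e^{-(z-\lambda t)^2/(2t)}$, so that $\partial_y\mathcal K=-yg$. Differentiating $\mathcal K(t,y)=t\,g(t,y)+\lambda\,\mathbb P(\lambda t+\beta_t\ge y)$ gives

$$\partial_t\mathcal K=\tfrac12\big(-1+y^2/t+\lambda y\big)g=\tfrac12\partial_y^2\mathcal K-\lambda\partial_y\mathcal K.\tag{19}$$

For $\alpha>\max(0,-2\lambda)$, put $\gamma:=\alpha^2/2+\lambda\alpha>0$ and

$$\mathcal K_\alpha(t,y):=\int_0^\infty e^{-\gamma s}\mathcal K(t+s,y)\,ds,\qquad J:=-\partial_y\mathcal K_\alpha.$$

**Lemma 14.** *The function $\mathcal K_\alpha$ solves the heat equation in (19), and $\alpha\mathcal K_\alpha(t,y)=\mathbb Ee^{-\alpha R^y_t}$. For $t,y>0$,*

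$$0<J\le e^{\gamma t-\alpha y},\qquad-\alpha\le\partial_y\log J\le1/y+|\lambda|.$$

*Proof.* The equation follows by linearity. Put $\mu:=\lambda+\alpha>0$. Completing the square gives

$$e^{-\gamma s}\,y\,g(s,y)=e^{-\alpha y}\,\frac{y}{\sqrt{2\pi s^3}}\,e^{-(y-\mu s)^2/(2s)}.$$

Apart from the factor $e^{-\alpha y}$, this is the density of the first time at which $\beta_s+\mu s$ reaches $y$. That time is almost surely finite, so

$$J(t,y)=e^{\gamma t}\int_t^\infty e^{-\gamma s}y\,g(s,y)\,ds=e^{\gamma t-\alpha y}\,\mathbb P\Big(\sup_{s\le t}(\beta_s+\mu s)<y\Big).$$

This gives the bounds on $J$. The probability increases with $y$, so $\partial_y\log J\ge-\alpha$. The upper bound follows from $\partial_y\log(y\,g(s,y))=1/y-y/s+\lambda$.

The formula also shows that $J(t,0)=0$ for $t>0$, and that $\mathcal K_\alpha(t,y)=\int_y^\infty J(t,z)\,dz$ tends uniformly to $e^{-\alpha y}/\alpha$ as $t\downarrow0$. By Itô's formula, $\mathcal K_\alpha(t-s,R_s^y)$ is a bounded martingale on $[0,t]$. This proves the representation. □

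For an Itô process $Y$, the drift of $s\mapsto\mathcal K_\alpha(t-s,Y_s)$ on $\{Y_s>0\}$ is therefore

$$-J\,\Big[\mathcal LY+\lambda+\tfrac12(\partial_y\log J)\,(\Gamma(Y)-1)\Big].\tag{20}$$

### D.1 Upper bound

Take $\Psi$ and $c$ from Proposition 13(i). Let $Y:=y_*-\Psi$, where the constant $y_*\ge1/c$ is large enough that $Y_0\ge y_0$. Then $Y\ge y_*$ and $\mathcal LY+\lambda\ge c|\Gamma(Y)-1|$.

Put $\alpha_0:=\min(c,1)$ and require $\lambda_0\le c$. For $\alpha\le\alpha_0$, Lemma 14 gives $|\partial_y\log J|\le2c$ on $[y_*,\infty)$. Hence (20) is nonpositive, and $\mathcal K_\alpha(t-s,Y_s)$ is a bounded supermartingale. It follows that

$$\mathbb Ee^{-\alpha Y_t}\le\alpha\mathcal K_\alpha(t,Y_0)\le\alpha\mathcal K_\alpha(t,y_0).$$

Since $\log\|X_t^i-X_t^j\|\le C-Y_t$ by (11), this proves the upper bound of Theorem 6. □

### D.2 Lower bound

Let $\alpha\le2$, and let $r,\ell$ refer to the pair $i,j$.

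*Step 1: a corrected distance.* For $Z:=\ell+r$, Itô's formula gives

$$\mathcal LZ=(1+r)\mathcal L\ell+\tfrac r2\Gamma(\ell),\qquad\Gamma(Z)=(1+r)^2\Gamma(\ell).$$

Use (7), $u=r^2/2$ and $|\lambda|\le1/4$. For $r$ at most a small constant $r_*$, we obtain

$$\mathcal LZ-\lambda\ge c|\Gamma(\ell)-1|+r/8,\qquad\mathcal LZ+\Gamma(Z)\ge(1+r)(\lambda+1-Cr^2)\ge\lambda+1.$$

Hence there is $c_*>0$ such that

$$\mathcal LZ-\lambda\ge\max\big\{c_*(\Gamma(Z)-1),\ 1-\Gamma(Z)\big\}\ge0\qquad\text{when }r\le r_*.\tag{21}$$

Put $L:=1/c_*$ and require $\lambda_0\le c_*$. Choose a constant $\eta\in(0,1)$ with $\eta\Gamma(Z)\le1/2$ at all times, and set $L':=L/\eta-L$. Let $Y:=y_1-Z$, where the constant $y_1$ is chosen so that $Y\ge-L'$ exactly when $r\le r_*$. Then $|Y+\ell|\le C$.

*Step 2: a test function on the whole line.* Define

$$\omega(z):=\max\{0,\ z,\ L+\eta(z-L)\},\qquad\phi_0(t,y):=\int_y^\infty\omega(z)g(t,z)\,dz,$$

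$$\phi(t,y):=\int_0^\infty e^{-\gamma s}\phi_0(t+s,y)\,ds.$$

The function $\omega$ vanishes below $-L'$, has slope $\eta$ on $[-L',L]$, and equals $z$ above $L$. Thus $\phi=\mathcal K_\alpha$ for $y\ge L$.

For $t\ge1$, the function $\phi$ is bounded and $C^1$, and $\partial_y^2\phi$ is bounded with jumps only at $-L'$ and $L$. Convolution with a one-sided mollifier shows that Itô's formula holds with the left second derivative. We claim that, for a large constant $t_0$ and small $\lambda_0$,

$$-\partial_t\phi+\partial_y\phi\,\mathcal LY+\tfrac12\partial_y^2\phi\,\Gamma(Y)\ge0\qquad\text{at }(t,Y),\text{ for all }t\ge t_0.\tag{22}$$

Suppose first that $Y>L$. By (20), the left side is

$$J\big[\mathcal LZ-\lambda-\tfrac12(\partial_y\log J)(\Gamma(Z)-1)\big].$$

Lemma 14 gives $-2\le\partial_y\log J\le2c_*$, so this is nonnegative by (21).

Suppose next that $Y\le L$. It suffices to prove (22) for $\phi_0$ and then integrate. Let $o(1)$ denote terms tending to zero as $t_0\to\infty$ and $\lambda_0\to0$, uniformly in $t\ge t_0$ and $z\in[-L',L]$. We have

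$$\partial_z\log g=\lambda-\frac zt=o(1),\qquad\partial_t\log g=-\frac3{2t}+\frac{z^2}{2t^2}-\frac{\lambda^2}2=o(1),$$

and in particular $g(t,z)=(1+o(1))\,g(t,L)$. Since $\phi_0(t,y)=\mathcal K(t,L)+\int_y^L\omega g\,dz$, (19) gives

$$-\partial_t\phi_0=\big(\tfrac12+o(1)\big)g(t,L).$$

For $Y\le-L'$, the other two terms in (22) vanish. For $-L'<Y\le L$, (21) and $0\le\omega\le L$ give

$$\partial_y\phi_0\,\mathcal LY=\omega g\,\mathcal LZ\ge-L|\lambda|g,\qquad\tfrac12\partial_y^2\phi_0\,\Gamma(Y)=-\tfrac12(\eta g+\omega\,\partial_zg)\Gamma(Z)\ge-\big(\tfrac14+o(1)\big)g.$$

The total is at least $(\frac14-o(1))g(t,L)$. This proves (22), with $t_0$ and $\lambda_0$ independent of $\alpha$.

*Step 3: conclusion.* By (22), $\phi(t_0+t-s,Y_s)$ is a bounded submartingale on $[0,t]$. Since $\phi$ is nonincreasing in $y$ and $\max(Y_0,L)\le y_{ij}+C$,

$$\mathbb E\,\alpha\phi(t_0,Y_t)\ge\alpha\mathcal K_\alpha(t+t_0,y_{ij}+C).\tag{23}$$

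For $y\ge L$, Lemma 14 gives $\alpha\phi(t_0,y)\le e^{\gamma t_0-\alpha y}$. For $y<L$, integrating $g\le t^{-3/2}$ gives $\phi(t_0,y)\le\phi(t_0,L)+C$. Since $\gamma\le2\alpha$, we have $\alpha\phi(t_0,y)\le e^{C\alpha-\alpha y}$ for every real $y$. The left side of (23) is thus at most $e^{C\alpha}\,\mathbb Er_t^\alpha$.

For the right side, reflected motions driven by the same noise satisfy $R^{y+C}\le R^y+C$, and $\mathbb E[R^y_{t+t_0}\mid R^y_t]\le R^y_t+C$. By Lemma 14 and Jensen's inequality, the right side is at least $e^{-C\alpha}\,\mathbb Ee^{-\alpha R_t^{y_{ij}}}$. This completes the proof of Theorem 6. □

## E Proofs of the main results

**Lemma 15.** *Let $\theta>0$, $|\lambda|\le\theta$, $t\ge\theta^{-2}$ and $0\le y\le\theta t$. Then $|\partial_y\log\mathcal K|\le e^3\theta$ and $|\partial_t\log\mathcal K|\le e^3\theta^2$.*

*Proof.* On $[y,y+1/\theta]$ we have $|\partial_z\log g|\le3\theta$. Restricting (4) to this interval gives

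$$\mathcal K(t,y)\ge e^{-3}g(t,y)\Big(\frac y\theta+\frac1{2\theta^2}\Big).$$

Compare this with $|\partial_y\mathcal K|=yg$ and with $|\partial_t\mathcal K|\le(\frac12+\theta y)g$, which follows from (19). □

*Proof of Theorem 1.* Choose $\theta$ with $e^3\theta^2=\alpha_0^2/8$. Make the final decrease of $\lambda_0$, so that $\lambda_0\le\min(\theta,\alpha_0/4)$.

*The case $|\lambda|\le\lambda_0$.* For $\alpha=\alpha_0$ we have $\gamma\ge\alpha_0^2/4$. If $t\ge C(1+y)$, Lemma 15 gives $\mathcal K(t+s,y)\le e^{\gamma s/2}\mathcal K(t,y)$ for all $s\ge0$. Hence $\mathcal K_{\alpha_0}(t,y)\le C\mathcal K(t,y)$. Since $u\le Cr^{\alpha_0}$ and $\mathcal K_{\alpha_0}$ decreases in $y$, Theorem 6 gives

$$\max_{i,j}\mathbb Eu_{ij}(X_t)\le C\mathcal K(t,y)\qquad\text{for }0\le y\le y_0,\quad t\ge C(1+y).\tag{24}$$

For $\alpha=2$ we have $\gamma\le3$. If $t\ge C(1+y_{ij})$, Theorem 6 and Lemma 15 give

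$$\mathbb Eu_{ij}(X_t)\ge c\,\mathcal K_2(t,y_{ij})\ge c\int_0^1\mathcal K(t+s,y_{ij})\,ds\ge c\,\mathcal K(t,y_{ij}).$$

Choosing a pair with $y_{ij}=y_0$ completes this case.

*The case $\lambda\ge\lambda_0$.* For $t\ge1+y/\lambda_0$, (4) gives $\lambda/2\le\mathcal K(t,y)\le\lambda+1$, so $\mathcal K(t,y)\asymp1$. The upper bound follows from $u\le2$.

For a small constant $q>0$, (7) gives

$$\mathcal Le^{-q\ell}=qe^{-q\ell}\big(-\mathcal L\ell+\tfrac q2\Gamma(\ell)\big)\le qe^{-q\ell}\big(-\tfrac12\lambda_0+Cu\big)\le-ce^{-q\ell}+C.$$

All moments involved are finite because $\ell$ has bounded coefficients. Hence $\mathbb Ee^{-q\ell_t}\le e^{qy_{ij}-ct}+C\le C$ for $t\ge C(1+y_{ij})$. By Jensen's inequality, $\mathbb Eu_{ij}(X_t)=2\,\mathbb Ee^{2\ell_t}\ge c$.

*The case $\lambda\le-\lambda_0$.* Take $\Psi$ from Proposition 13(ii). Since $\Gamma(\Psi)\le C$, a small constant $\alpha\in(0,1]$ gives $\mathcal Le^{\alpha\Psi}\le-ce^{\alpha\Psi}$. By (11),

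$$\mathbb Eu_{ij}(X_t)\le C\,\mathbb Ee^{\alpha\Psi_t}\le Ce^{-ct-\alpha y_0}.\qquad\square$$

*Proof of Corollary 3.* Since $u_{ij}\le2$, at least a fraction $1/(4\Lambda)$ of the pairs have $u_{ij}(X_0)\ge1/(2\Lambda)$, and hence $y_{ij}\le C$. For these pairs, $\mathcal K(t,y_{ij})\ge c\,\mathcal K(t,0)$. This follows from Lemma 15 if $|\lambda|\le\lambda_0$, and from $\mathcal K\asymp1$ if $\lambda\ge\lambda_0$. Theorem 1 and (24) now give

$$\mathbb ED(X_t)\asymp\mathcal K(t,0)=t^{-1/2}\,\mathbb E(\beta_1+\lambda\sqrt t)_+.$$

For $z\ge0$, we have $\mathbb E(\beta_1+z)_+\asymp1+z$ and $\mathbb E(\beta_1-z)_+\asymp e^{-z^2/2}/(1+z^2)$. These give the three regimes. □

*Proof of Corollary 4.* By (24) with $y=0$ and Theorem 1(ii), $\mathbb Eu_{1j}(X_t)\le Ce^{-c\lambda^2t}$ for all $t\ge0$. For initially distinct tokens, $\log u_{1j}$ has bounded drift and bounded rate of quadratic variation. The maximal inequality for exponential martingales therefore gives

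$$\mathbb E\sup_{t\le s\le t+1}u_{1j}(X_s)\le C\,\mathbb Eu_{1j}(X_t).$$

Use $M\le4\sum_ju_{1j}$, sum over consecutive unit intervals, and apply Markov's inequality. □

*Proof of Proposition 5.* Here constants may depend on the model, but not on $N$. In deriving (12), the hypothesis $\bar\kappa>0$ was used only through Lemma 8(d), for which we now give a substitute.

Let $\bar X:=N^{-1}\sum_kX^k$. Then

$$\langle m(x),\bar X\rangle=1-N^{-1}\sum_{k,l}w_k(x)u_{kl}\ge1-e^{2\|H\|}D.$$

Since $\sigma_V>0$, Lemma 8(d) holds with $h_0:=(0,\bar X/\|\bar X\|)$ whenever $D$ is at most a small constant $D_*$. Thus (12) holds at those times. After decreasing $D_*$, it gives $\mathcal L\psi_1(\ell_{kl})\le-c$ for every initially distinct pair, up to $\tau:=\inf\{t:D(X_t)\ge D_*\}$.

For small $p>0$, put $\mathcal V:=N^{-2}\sum e^{p\psi_1(\ell_{kl})}$, with the sum over those pairs. Then $\mathcal L\mathcal V\le-c\mathcal V$ before $\tau$, so $e^{c(t\wedge\tau)}\mathcal V_{t\wedge\tau}$ is a nonnegative supermartingale. Also $cD\le\mathcal V\le CD^{p/2}$, the second bound by Jensen's inequality.

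The maximal inequality gives $\mathbb P(\tau<\infty)\le CD(X_0)^{p/2}$. On $\{\tau=\infty\}$, convergence of the supermartingale forces $\mathcal V_t\to0$, and hence $M(X_t)\to0$. □

*Proof of Corollary 7.* With the same driving noise, $0\le R^y_t-R^0_t\le y$. Moreover, $R^0_t$ has the law of $\sup_{s\le t}(\beta_s-\lambda s)$. Since $y_0\le y_{ij}$ stays bounded, Theorem 6 gives

$$\mathbb Ee^{\alpha\ell_t}=(1+o(1))\,\mathbb Ee^{-\alpha R^0_t}$$

whenever $\alpha\to0$ within the permitted range.

For (i), take $\alpha=z/\sqrt t$ with $z>2|\nu|$. By Brownian scaling, $R_t^0/\sqrt t$ converges in law to $\sup_{s\le1}(\beta_s-\nu s)$. For (ii), take $\alpha=2\lambda z$ with $z>0$. Then $2\lambda R^0_t$ converges in law to $2\sup_{s\ge0}(\beta_s-s)$, which is standard exponential.

In both cases, the Laplace transforms of the rescaled nonnegative variables $-\ell_t$ converge, for all large $z$, to that of the stated limit. By uniqueness of Laplace transforms, every vague limit point equals this probability law. Convergence in law follows, and the difference $\log2$ between $\log r_t$ and $\ell_t$ vanishes under either scaling. □
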